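\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\growth}{\mathrm{growth}}
\newcommand{\cycle}{\mathrm{cycle}}
\newcommand{\Cw}{C_{\mathrm{win}}}
\newcommand{\Cl}{C_{\mathrm{lose}}}
\newcommand{\Cp}{C_{\mathrm{par}}}
\newcommand{\Cn}{C_{\mathrm{num}}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}

\title{Memoryless objectives in finite stochastic games:\\ a classification up to ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability, parity, mean-payoff and discounted games on finite stochastic arenas admit
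memoryless optimal strategies. We ask which other games do. We consider finite turn-based
arenas whose transitions carry colours from a finite set, and Borel objectives for which both
players always have pure memoryless strategies that are optimal from all vertices.
We prove that, in finite Markov chains, every such objective is almost surely decided by a
reachability condition, then by a parity condition, and finally by the sign of one of three
quantities: a mean payoff, the growth rate of an expected product, or the largest weight of a
simple cycle. Ties, where this quantity is zero, are not classified; they do not occur for
generic weights and rational probabilities. Conversely, every description of this form is
realized by a memoryless determined objective. For bounded Borel payoffs the same necessary
condition holds at every threshold, with discounting in place of reachability.
Neither continuity nor prefix-independence is assumed.
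\end{abstract}

\noindent{\bf Keywords.}
\emph{Stochastic games, memoryless determinacy, parity objectives, mean-payoff objectives.}

\section{Introduction}

\head{Stochastic games.}
In a turn-based stochastic game, Eve and Adam steer a random walk on a finite graph.
Each step emits a colour, and the infinite sequence of colours determines how much Adam pays
to Eve. The payoffs most used in verification are reachability, parity, mean-payoff and
discounted payoff. All four are \emph{memoryless determined}: both players can play optimally
by fixing one move at each vertex. This property provides short certificates, and it is the
starting point of the reductions between these games.

\head{Stopping gadgets.}
Chatterjee and Fijalkow~\cite{CF11} reduced deterministic parity games to simple stochastic
games, that is, stochastic reachability games, with a single gadget. Whenever a priority is
seen, the play stops with a small probability, in favour of the player who likes that priority.
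Berthon, Katoen and Zhou~\cite{BKZ25} extended the reduction to stochastic parity games.
Discounted payoffs are themselves stopping gadgets, and mean-payoff is a limit of
them; Gimbert and Zielonka~\cite{GZ07} studied such limits in general.
One may therefore suspect that stopping gadgets account for every memoryless determined game.

\head{The classification problem.}
To settle this, one has to know which payoffs are memoryless determined.
There are sufficient conditions~\cite{Gim07,GK23}, and there are characterizations that reduce
the question to one-player games~\cite{GZ16,BORV23}. Explicit lists are known for continuous
payoffs~\cite{Koz23}, and for prefix-independent objectives that remain memoryless on infinite
deterministic arenas~\cite{CN06}. The first setting excludes both parity and mean-payoff, and the
second excludes mean-payoff. We know of no explicit description for finite stochastic arenas
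that covers the four classical payoffs.

\head{Our results:}
we give such a description, up to ties. Let $\Phi$ be a Borel objective over finitely many
colours that is memoryless determined on all finite stochastic arenas with coloured transitions.
We show in Theorem~\ref{thm:obj} that in every finite Markov chain, $\Phi$ is almost surely
decided in three stages.
\begin{enumerate}
\item Some colours end the play at once, in favour of Eve or of Adam.
\item If none of them occurs, a parity condition on a second set of colours decides.
\item If no colour of the second set recurs, the remaining colours have weights, and the sign of
one quantity attached to the recurrent class decides. This quantity is the mean weight, the
growth rate of the expected exponential of the total weight, or the largest weight of a simple
cycle.
\end{enumerate}
The sets of colours, the priorities, the weights and the choice of the quantity depend on $\Phi$
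only. We say nothing about the winner when the quantity is zero. For generic weights this never
happens with rational probabilities, and then the description fixes the values of all arenas
with rational probabilities (Theorem~\ref{thm:ties}).
For a bounded Borel payoff, the first stage becomes a stopping gadget and the other two apply to
each threshold (Theorem~\ref{thm:pay}).

The list cannot be shortened: every description is realized by a memoryless determined objective
(Theorem~\ref{thm:conv}). The objectives that realize the growth rate appear to be new.
They can distinguish two chains with the same colour frequencies, and they refute the suspicion
above (Theorem~\ref{thm:gadget}).

\section{Definitions}

We fix a finite set $C$ of colours. Probabilities are arbitrary real numbers.

\head{Arenas.}
An \emph{arena} has a finite set $V$ of vertices, each owned by Eve or by Adam. Every vertex has
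its own finite nonempty set of \emph{actions}, and an action $\alpha$ is a probability
distribution on $C\times V$. The owner of the current vertex picks an action $\alpha$; with
probability $\alpha(c,v')$ the colour $c$ is emitted and the play moves to $v'$.
Such a step is a \emph{transition} if its probability is positive.
Actions take the place of the random vertices of~\cite{CF11}. Arenas with coloured vertices are a
special case, so our hypothesis below is stronger than its analogue for those arenas.
The four classical payoffs satisfy it.

A \emph{subarena} is an arena obtained by deleting vertices and actions.
An \emph{end component} is a strongly connected subarena.

\head{Strategies and payoffs.}
A \emph{strategy} of a player maps each history ending in one of that player's vertices to an
action. It is \emph{memoryless} if it depends on the last vertex only.
A \emph{payoff} is a bounded Borel function $f:C^\omega\to\R$. An \emph{objective} is a Borel set
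$\Phi\subseteq C^\omega$, identified with its indicator function. It is
\emph{prefix-independent} if adding or removing a finite prefix does not affect membership.

A payoff $f$ is \emph{memoryless determined} if in every arena there are memoryless strategies
$\sigma$ for Eve and $\tau$ for Adam such that
\[
\Exp_v^{\sigma',\tau}[f]\ \le\ \Exp_v^{\sigma,\tau}[f]\ \le\ \Exp_v^{\sigma,\tau'}[f]
\]
for all vertices $v$ and all strategies $\sigma',\tau'$. The middle term is the \emph{value} of
$v$. The inequalities extend to strategies $\sigma',\tau'$ that use private randomness, by
conditioning on that randomness.

\head{Chains.}
A \emph{chain} is an arena with one action $\delta_v$ at each vertex $v$. It is
\emph{irreducible} if it is strongly connected, and it is \emph{over} $B\subseteq C$ if its
transitions have colours in $B$. A \emph{process} is the law of the colour sequence of a chain,
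started from some initial distribution. We write $f(X)$ for the expectation of $f$ under $X$.
Processes are closed under convex combinations and under adding a first colour, $X\mapsto cX$.

A \emph{class} of an arena is a recurrent class of a chain obtained by fixing one action at every
vertex. We view it as an irreducible chain. We use the following standard facts.

\begin{theorem}[see~\cite{BK08,Put94}]\label{thm:mdp}
Consider an arena in which one player makes all the choices.
\begin{enumerate}
\item For every set of vertices, one memoryless strategy maximizes the probability of reaching it
from all vertices.
\item Under every strategy, almost surely, the actions used infinitely often form an end
component, and all its transitions are taken infinitely often.
\item Suppose that a probability distribution on the actions is stationary: the mass of the actions
of each vertex equals the mass sent to that vertex in one step. Then it is a convex combination of
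the stationary distributions of classes.
\end{enumerate}
\end{theorem}

\head{Three criteria.}
Let $w:B\to\R\cup\{-\infty\}$ be a weight function, extended to words and paths by summation,
with $e^{-\infty}=0$. Let $M$ be an irreducible chain over $B$.
\begin{itemize}
\item $\mean_w(M)$ is the expected weight of one step under the stationary distribution.
We use this criterion only when $w$ is finite.
\item $\growth_w(M)$ is the logarithm of the spectral radius of the matrix
$Q(v,v')=\sum_c\delta_v(c,v')\,e^{w(c)}$. It is the exponential growth rate of
$\Exp[e^{w(c_0\cdots c_{k-1})}]$ under the stationary distribution.
\item $\cycle_w(M)$ is the largest weight of a simple cycle of $M$.
\end{itemize}

\head{Descriptions.}
A \emph{description} consists of a partition $C=\Cw\uplus\Cl\uplus\Cp\uplus\Cn$ into possibly
empty sets, and a priority in $\N$ for each colour of $\Cp$. If $\Cn\neq\emptyset$, it also
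specifies a player, a criterion $\Lambda\in\{\mean,\growth,\cycle\}$, and a weight function $w$
on $\Cn$ that takes a positive value and a negative value.

Let $M$ be an irreducible chain over $\Cp\cup\Cn$. If a colour of $\Cp$ occurs in $M$, then Eve
wins $M$ if the least priority in $M$ is even, and Adam wins $M$ if it is odd. Otherwise, the
specified player wins $M$ if $\Lambda_w(M)>0$, the opponent wins $M$ if $\Lambda_w(M)<0$, and $M$
is a \emph{tie} if $\Lambda_w(M)=0$.

An objective $\Phi$ \emph{matches} the description if the following holds almost surely, in every
chain and from every vertex.
\begin{itemize}
\item If a colour of $\Cw\cup\Cl$ occurs, the play is in $\Phi$ exactly when the first such colour
is in $\Cw$.
\item If no such colour occurs and the recurrent class reached is not a tie, the play is in $\Phi$
exactly when Eve wins that class.
\end{itemize}

\section{A classification}\label{sec:class}

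In this section $f$ is a memoryless determined payoff. We first extract a stopping gadget from $f$.
We then order the random finite words over the colours that never stop the play, and we read the
weights from this order.

\head{Stopping probabilities.}
We start with a fact about affine functions, which will be used twice.

\begin{property}\label{p:affine}
Let $\varphi,\psi$ be affine real functions on a convex set, with $\varphi$ not constant.
Suppose that $\varphi(X)<\varphi(Y)$ implies $\psi(X)\le\psi(Y)$. Then $\psi=\lambda\varphi+t$ for
some $\lambda\ge0$ and $t\in\R$.
\end{property}

\begin{proof}
Choose $Z,Z'$ with $\varphi(Z)<\varphi(Z')$. If $\varphi(X)\le\varphi(Y)$, apply the hypothesis to
$(1-\varepsilon)X+\varepsilon Z$ and $(1-\varepsilon)Y+\varepsilon Z'$, and let $\varepsilon$ tend
to $0$. This gives $\psi(X)\le\psi(Y)$. Hence $\psi$ is a nondecreasing function of $\varphi$, and
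this function is affine because $\varphi$ and $\psi$ are.
\end{proof}

\begin{property}\label{p:stop}
There are $P_c\in[0,1]$ and $r_c\in\R$ such that
\[
f(cX)=P_c\,r_c+(1-P_c)\,f(X)
\]
for all colours $c$ and processes $X$. If $f$ is an objective, they can be taken in $\{0,1\}$.
Call $c$ \emph{neutral} if $P_c=0$. In an irreducible chain $M$ over the neutral colours, $f$ is
almost surely equal to a constant $\val(M)$, which does not depend on the initial vertex.
\end{property}

In words, the colour $c$ acts as if it stopped the play with probability $P_c$ and paid $r_c$.
The first part of the proof is the argument of Kozachinskiy~\cite{Koz23} for continuous payoffs.

\begin{proof}
If $f$ is constant on processes, take $P_c=r_c=0$. Otherwise, suppose that $f(X)<f(Y)$. Build an
arena in which Eve chooses once between $X$ and $Y$ at a vertex $v$, and in which another vertex
$v'$ emits $c$ and moves to $v$. Her optimal memoryless strategy chooses $Y$. It is optimal from
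$v'$ too, so $f(cX)\le f(cY)$. By Property~\ref{p:affine}, $f(cX)=h_c(f(X))$ for a nondecreasing
affine map $h_c$. This map sends a bounded interval of positive length into itself. So either it is
the identity or its slope is less than $1$, which gives the stated form.

Suppose that $f$ is a nonconstant objective. Consider the arena with one vertex and one action for
each colour, owned first by Eve and then by Adam. It shows that $f(a^\omega)=1$ and
$f(b^\omega)=0$ for some colours $a,b$. Thus $h_c(0),h_c(1)\in\{0,1\}$, and $h_c$ is the identity
or one of the constants $0,1$.

For the last claim, let $X_v$ be the process of $M$ from $v$. The conditional expectation of $f$
given a history ending in $v$ is $f(X_v)$, since the colours are neutral. Hence $v\mapsto f(X_v)$
is harmonic, and it is constant by irreducibility. By martingale convergence, $f$ is almost surely
equal to this constant.
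\end{proof}

\head{Blocks.}
Fix a threshold $\theta\in\R$ and a nonempty set $B$ of neutral colours. A random infinite word is
\emph{good} if its expected payoff exceeds $\theta$, and \emph{bad} otherwise. An irreducible chain
$M$ over $B$ is good if $\val(M)>\theta$, and bad otherwise.

A \emph{block} is the law of the finite word emitted by a chain over $B$, run from an initial
distribution until it is at an exit vertex, which must happen almost surely. A block is
\emph{finite} if it has finite support. Words are blocks, and $1$ denotes the empty word.
Blocks are closed under three operations: independent concatenation $\mu\nu$, mixture
$p\mu+(1-p)\nu$, and geometric repetition
\[
\mu^{[p]}=\sum_{k\ge0}(1-p)\,p^k\mu^k\qquad(0<p<1).
\]
Conversely, eliminating vertices one at a time, as in Kleene's theorem, expresses every block
from $1$ and the colours by these operations.

For $\mu\ne1$, the concatenation $\mu^\omega$ of infinitely many independent copies of $\mu$ is a
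process. We call $\mu$ good or bad according to the status of $\mu^\omega$, and we write
$\mu\sim\nu$ if $\mu$ and $\nu$ have the same status. By Property~\ref{p:stop}, putting an
independent block in front of a process does not change its status. An irreducible chain has the
status of its first-return block at any vertex.

\begin{property}\label{p:flower}
\begin{enumerate}
\item If $\mu,\nu$ are not both $1$ and $0<p<1$, then $\mu\nu\sim\nu\mu$ and
$p\mu+(1-p)\nu\sim\mu^{[p]}\nu$.
\item Let $\mu_1,\dots,\mu_n\neq1$ be good blocks. Let $I_1,I_2,\dots$ be random indices and
$U_1,U_2,\dots$ random words such that, given $I_1,U_1,\dots,I_{k-1},U_{k-1},I_k$, the word $U_k$
has law $\mu_{I_k}$. Then $U_1U_2\cdots$ is good. In particular, concatenations and mixtures of
good blocks are good. The same holds for bad blocks.
\end{enumerate}
\end{property}

\begin{proof}
(1) We have $(\mu\nu)^\omega=\mu(\nu\mu)^\omega$. Grouping the terms of $(p\mu+(1-p)\nu)^\omega$
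after each choice of $\nu$ gives $(\mu^{[p]}\nu)^\omega$.

(2) Build an arena with a central vertex whose $i$-th action emits $\mu_i$, conditioned to be
nonempty, and returns to the centre. No other vertex offers a choice. The owner of the centre can
produce $U_1U_2\cdots$ with private randomness: draw each index from its conditional law given the
earlier indices and words, and simulate the empty rounds privately. The memoryless strategies
produce the processes $\mu_i^\omega$. Giving the centre to Adam, and then to Eve, shows that the
expected payoff lies between $\min_if(\mu_i^\omega)$ and $\max_if(\mu_i^\omega)$.
\end{proof}

Up to Property~\ref{p:tropical}, we use only these facts about good and bad. They are symmetric,
so we may exchange the two words at any time.

\head{A total order on blocks.}
Write $\mu\preceq\nu$ if, for every block $\xi\ne1$ such that $\xi\mu$ is good, $\xi\nu$ is good.
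This relation is reflexive and transitive, and exchanging good and bad reverses it. Its totality
is an instance of the monotony condition of~\cite{GZ05,BORV23}.

\begin{property}\label{p:order}
\begin{enumerate}
\item If $\xi\mu$ is bad and $\xi\nu$ is good for some $\xi\neq1$, then $\mu\preceq\nu$.
Hence $\preceq$ is total.
\item Concatenation, mixture and geometric repetition are monotone in each argument.
\item Good blocks are $\succeq1$ and bad blocks are $\preceq1$. If $\mu$ is good and
$\mu\preceq\nu\ne1$, then $\nu$ is good.
\end{enumerate}
\end{property}

\begin{proof}
(1) Otherwise there is $\zeta\neq1$ such that $\zeta\mu$ is good and $\zeta\nu$ is bad. Then
$(\xi\nu)(\zeta\mu)$ is good, while its rotation $(\nu\zeta)(\mu\xi)$ is a concatenation of bad
blocks. This contradicts Property~\ref{p:flower}.

(2) For $\xi\ne1$ and $0<p<1$, Property~\ref{p:flower}(1) gives
\begin{gather*}
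\xi(\zeta\mu\zeta')\sim(\zeta'\xi\zeta)\,\mu,\qquad
\xi\,(p\mu+(1-p)\zeta)\sim\big((\xi\zeta)^{[1-p]}\xi\big)\,\mu,\\
\xi\mu^{[p]}\sim p\mu+(1-p)\xi\sim\xi^{[1-p]}\mu .
\end{gather*}
In each case the last block has the form $\xi'\mu$, where $\xi'\neq1$ does not depend on $\mu$.

(3) The first claim follows from closure under concatenation. For the second, $\mu\mu$ is good,
hence so are $\mu\nu$, $\nu\mu$, $\nu\nu$ and $\nu$.
\end{proof}

Let $a$ be a greatest colour of $B$ for $\preceq$, and let $b$ be a least one.

\begin{property}\label{p:dom}
Let $\mu$ be a block and $n$ the least length of a word in its support. If $b$ is bad, then
$b^n\,b^{[p]}\preceq\mu$ for some $p$. If $a$ is good, then $\mu\preceq a^n\,a^{[p]}$ for some $p$.
\end{property}

\begin{proof}
By symmetry we treat $b$ only. Let $L$ be the random length of $\mu$. Replace every colour by $b$ in
an expression for $\mu$. By Property~\ref{p:order}(2), we get $b^L\preceq\mu$.

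The tail of $L$ decays exponentially and $\Pro(L>n)<1$. So there is $0<p<1$ with
$\Pro(L\ge n+k)\le p^k$ for all $k\ge1$. We can therefore couple $L$ with the length $L'$ of
$b^nb^{[p]}$ so that $L\le L'$. Suppose that $\xi b^L$ is bad. We obtain $(\xi b^{L'})^\omega$ by
following each copy of $\xi b^L$ with $L'-L$ copies of the bad block $b$. By
Property~\ref{p:flower}(2), $\xi b^{L'}$ is bad. Thus $b^{L'}\preceq b^L$.
\end{proof}

We now distinguish two cases, according to the mixtures $pa+(1-p)b$ with $0<p<1$.

\head{First case: some of these mixtures are good and some are bad.}
Then $a$ is good and $b$ is bad. We show that a linear form decides the finite blocks, then we
compute this form, and finally we pass to chains.

\begin{property}\label{p:linear}
In the first case, there is $\ell:B^*\to\R$ with $\ell(1)=0$ and $\ell(a)>0>\ell(b)$ such that,
extending $\ell$ linearly, a finite block $\mu$ is good if $\ell(\mu)>0$ and bad if $\ell(\mu)<0$.
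\end{property}

\begin{proof}
We first show that enough weight on $a$ compensates for any word $u$ of length $n\ge1$.
Choose a good mixture $p_0a+(1-p_0)b$ with $0<p_0<1$. Its $n$-th power is good. In this power,
replace $b^n$ by $u$ and every other word by $a^n$. With $\eta=(1-p_0)^n$, we find that
\[
(1-\eta)a^n+\eta u\ \sim\ (a^n)^{[1-\eta]}u
\]
is good. The support of $(a^n)^{[1-\eta]}$ contains the empty word, so by Property~\ref{p:dom} it
is $\preceq a^{[p]}$ for some $p$. Hence $pa+(1-p)u\sim a^{[p]}u$ is good. Symmetrically,
$p'b+(1-p')u$ is bad for some $p'<1$.

Give each nonzero, finitely supported measure on the nonempty words the status of its
normalization. Good measures are closed under sums, and so are bad ones. The status of
$pa+(1-p)b$ is monotone in $p$ and changes at some $p^*\in(0,1)$. Put $\bar a=p^*a$ and
$\bar b=(1-p^*)b$. For $s,t\geq0$, the measure $s\bar a+t\bar b$ is good if $s>t$ and bad if $s<t$.

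Fix a measure $\mu$ and put $\mu_{s,t}=\mu+s\bar a+t\bar b$. By the first paragraph, some
$\mu_{s,t}$ is good and some is bad. Suppose that $\mu_{s,t}$ is good and $\mu_{s',t'}$ is bad.
We claim that $t-s\le t'-s'$. Otherwise, take $0<\varepsilon<(t-s)-(t'-s')$ and $N$ large. Then
\[
\mu_{s,t}+\big((N+\varepsilon)\bar a+N\bar b\big)
=\mu_{s',t'}+\big((N+\varepsilon+s-s')\bar a+(N+t-t')\bar b\big).
\]
The left side is a sum of good measures and the right side is a sum of bad ones, a contradiction.

So there is a unique real $\ell(\mu)$ such that $\mu_{s,t}$ is good when $t-s<\ell(\mu)$ and bad
when $t-s>\ell(\mu)$. Closure under sums and scaling shows that $\ell$ is additive and positively
homogeneous. Also $\ell(\bar a)=1$ and $\ell(\bar b)=-1$. Taking $s=t=0$ gives the claim about
signs. Finally, mass on the empty word does not affect $\mu^\omega$, so we may put $\ell(1)=0$.
\end{proof}

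\begin{property}\label{p:K}
In the first case, after possibly exchanging good and bad, there is a weight function $w$ on $B$
with $w(a)>0>w(b)$ such that a finite block $\mu$ is good if $K(\mu)>0$ and bad if $K(\mu)<0$.
Here either
\[
\text{(i)}\ \ K(\mu)=\sum_u\mu(u)\,w(u)\ \text{ and $w$ is finite,}\qquad\text{or}\qquad
\text{(ii)}\ \ K(\mu)=\log\sum_u\mu(u)\,e^{w(u)}.
\]
\end{property}

The idea is that $\ell$ measures the order $\preceq$, which concatenation preserves on both sides.
This leaves only sums and products.

\begin{proof}
Let $\mu,\nu$ be finite blocks with $\ell(\mu)<\ell(\nu)$. Since $\ell(a)>0>\ell(b)$, there are a
mixture $\zeta$ of $a$ and $b$ and a number $0<p<1$ such that
\[
\ell(p\mu+(1-p)\zeta)<0<\ell(p\nu+(1-p)\zeta).
\]
By Property~\ref{p:order}, $\nu\preceq\mu$ is impossible. Thus $\ell$ is monotone for $\preceq$,
and $\ell(\mu)<\ell(\nu)$ implies $\mu\preceq\nu$. Consequently, for every word $x$, the inequality
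$\ell(\mu)<\ell(\nu)$ implies $\ell(x\mu)\le\ell(x\nu)$ and $\ell(\mu x)\le\ell(\nu x)$.

Apply Property~\ref{p:affine} on the convex set of finite blocks, and evaluate at $1$ to find the
constant terms. We get $\lambda,\lambda':B^*\to[0,\infty)$ such that, for all words $x,y$,
\[
\ell(xy)=\ell(x)+\lambda(x)\,\ell(y)=\ell(y)+\lambda'(y)\,\ell(x).
\]
Taking $y=a$ gives $\lambda(x)=1+\kappa\,\ell(x)$, where $\kappa=(\lambda'(a)-1)/\ell(a)$.

If $\kappa=0$, then $\ell$ is additive, and (i) holds with $w=\ell$. Exchanging good and bad
changes the signs of $\ell$ and $\kappa$ and swaps $a$ and $b$, so otherwise we may assume
$\kappa>0$. The displayed equation gives $\lambda(xy)=\lambda(x)\lambda(y)$. Put
$w(c)=\log\lambda(c)$. Then $\sum_u\mu(u)e^{w(u)}=1+\kappa\,\ell(\mu)$, and (ii) holds.
\end{proof}

In both alternatives $K(\mu\nu)=K(\mu)+K(\nu)$. Moreover, $K$ takes every real value on the
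mixtures of $a^n$ and $b^n$ with $n\geq1$.

\begin{property}\label{p:chains}
In the first case, let $\Lambda=\mean$ in alternative (i) and $\Lambda=\growth$ in alternative (ii).
An irreducible chain $M$ over $B$ is good if $\Lambda_w(M)>0$ and bad if $\Lambda_w(M)<0$.
\end{property}

The proof writes a potential function into the play itself. Inserted words play the role of the
potential and of its opposite, and they let us cut the play into blocks of a single status.

\begin{proof}
Consider a nonempty set $S$ of vertices, a function $h:S\to\R$ and a real $\varepsilon\ne0$.
For $v\in S$, choose finite blocks $\mu_v,\nu_v$ with
\[
K(\mu_v)=h(v),\qquad K(\nu_v)=\varepsilon-h(v).
\]
Let $\beta_v$ be the following block: emit $\nu_v$, run $M$ from $v$ until its next arrival at a
vertex $v'\in S$, and emit $\mu_{v'}$. We claim:
\begin{quote}
$(*)$ If $\varepsilon>0$ and all $\beta_v$ are bad, then $M$ is bad.
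If $\varepsilon<0$ and all $\beta_v$ are good, then $M$ is good.
\end{quote}
Let $M'$ be the chain obtained from $M$ by emitting $\mu_v\nu_v$ upon each arrival at a vertex
$v\in S$. Assume $\varepsilon>0$, so that each $\mu_v\nu_v$ is good. Inserting this block at $v$
appends it to the first-return block at $v$. Making the insertions one at a time, we see that $M'$
is good if $M$ is good. On the other hand, the process of $M'$ from $v$, preceded by $\nu_v$, is a
concatenation of the blocks $\beta_{v'}$ as in Property~\ref{p:flower}(2). So $M'$ is bad if these
blocks are all bad. The proof for $\varepsilon<0$ is symmetric.

In alternative (i), take $S=V$ and a solution $h$ of the Poisson equation
\[
\sum_{c,v'}\delta_v(c,v')\big(w(c)+h(v')\big)=h(v)+\mean_w(M).
\]
Each $\beta_v$ is finite, and $K(\beta_v)=\varepsilon+\mean_w(M)$. Apply $(*)$ with a small
$\varepsilon$ whose sign is opposite to that of $\mean_w(M)$.

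In alternative (ii), let $\rho$ be the spectral radius of $Q$. If $\rho<1$, the vector
$H=\sum_{k\geq0}Q^k\one$ is positive and $QH<H$ in every coordinate. Take $S=V$ and $h=\log H$.
Then $K(\beta_v)=\varepsilon+\log\big((QH)(v)/H(v)\big)$ is negative for small $\varepsilon>0$, so
$M$ is bad.

Suppose that $\rho>1$. Since $w$ may take the value $-\infty$, the matrix $Q$ may be reducible, and
we need to know that every block is $\succeq$ some finite block. By Property~\ref{p:dom}, it
suffices to check this for $b^{[p]}$. Choose finite blocks $\xi,\nu$ with $K(\xi)>-\log(1-p)$ and
$K(\nu)<-K(\xi)$. Then $\xi b^{[p]}\sim pb+(1-p)\xi$ is good and $\xi\nu$ is bad, so
$\nu\preceq b^{[p]}$ by Property~\ref{p:order}(1).

Now take a nonzero vector $H\ge0$ with $QH=\rho H$. Let $S$ be its support, let $h=\log H$ on $S$,
and let $-\log\rho<\varepsilon<0$. The block $\beta_v$ is a mixture of the finite blocks
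$\nu_v\,c\,\mu_{v'}$ for $v'\in S$, with weights $\delta_v(c,v')$, and possibly one further block.
Replace this further block by a finite block below it. The result $\beta_v'\preceq\beta_v$ is
finite, and
\[
K(\beta'_v)\ \ge\ \varepsilon-h(v)+\log\,(QH)(v)\ =\ \varepsilon+\log\rho\ >\ 0 .
\]
So every $\beta_v$ is good, and $M$ is good by $(*)$.
\end{proof}

\head{Second case: all these mixtures have the same status.}
After possibly exchanging good and bad, $pa+(1-p)b$ is good for all $0<p<1$. In particular $a$ is
good. Mixtures no longer provide a scale, so we obtain the weights from words alone. The next
property adapts the proof of H\"older's theorem on ordered groups to a monoid without cancellation.

\begin{property}\label{p:words}
Let $B'\subseteq B$ contain the good colour $a$, and let $d$ be a least colour of $B'$. Suppose that
$ad^n$ is bad and $a^md$ is good, for some $n,m\ge1$. Then there is $w:B'\to\R$, taking both signs,
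such that a word $u$ over $B'$ is good if $w(u)>0$ and bad if $w(u)<0$.
\end{property}

\begin{proof}
All words in this proof are over $B'$. The colour $d$ is bad, since $a$ is good and $ad^n$ is bad.
For any words $x,y$, we have $xy\preceq yx$ or $yx\preceq xy$. By repeated swaps, every product of
$i$ copies of $x$ and $j$ copies of $y$ lies between $x^iy^j$ and $y^jx^i$. These two words are
rotations of each other, so all such products have the same status.

In particular, $u^kd^N\sim(u^kd^N)^j\sim u^{kj}d^{Nj}$. So the status of $u^kd^N$ depends only on $u$
and $N/k$, and it is monotone in $N/k$ because $d\preceq1$. Define
\[
t(u)=\sup\big(\{0\}\cup\{N/k : k,N\ge1,\ u^kd^N\text{ is good}\}\big).
\]
The function $t$ is monotone for $\preceq$, and $t(u^j)=j\,t(u)$. We have $1/m\le t(a)\le n$, and
$t$ is finite because $u\preceq a^{|u|}$. Since $(ud)^kd^N\sim u^kd^{N+k}\sim(du)^kd^N$, we have
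\[
t(ud)=t(du)=\max(0,t(u)-1).
\]
For a colour $c$, using $ad^n\preceq1$, we deduce
\[
t(u)-1\le t(ud)\le t(uc)\le t(ua)\le t(uad^n)+n\le t(u)+n .
\]
The same bounds hold for $t(cu)$, using $d^na\preceq1$.

We now show that $t(u)$ does not depend on the order of the letters of $u$. Below, $O(1)$ is
bounded independently of $k$. First,
\[
k\,t(xy)=t\big(x(yx)^{k-1}y\big)=(k-1)\,t(yx)+O(1),
\]
so $t(xy)=t(yx)$. It follows that inserting one letter anywhere changes $t$ by at most $n$.
Next, $(uz)^k$ lies between $u^kz^k$ and $z^ku^k$, so $k\,t(uz)=t(u^kz^k)$. Finally, $(xy)^k$ and
$(yx)^k$ are both obtained from $(yx)^{k-1}$ by inserting $|xy|$ letters. Therefore
\[
k\,t(xyz)=t\big((xy)^kz^k\big)=t\big((yx)^kz^k\big)+O(1)=k\,t(yxz)+O(1).
\]
Thus $t(xyz)=t(yxz)$. Together with rotations, these swaps generate all permutations.

Let $[u]\in\N^{B'}$ count the letters of $u$. Consider the convex cone generated by the vectors
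$[u]$ for good $u$ and $-[u]$ for bad $u$. Suppose that it contains $-[a]$. The generators are
integer vectors, so the coefficients can be chosen rational. Clearing denominators gives
$[y]=[xa^j]$, where $j\ge1$, the word $x$ is good or empty, and $y$ is bad. Then
$t(y)=t(xa^j)\ge t(a)>0$. But all the words $y^kd^N$ are bad, so $t(y)=0$, a contradiction.

The cone is therefore not the whole space, and it lies in a closed half-space. This gives $w\neq0$
that is nonnegative on good words and nonpositive on bad words. If $w\ge0$ and $w(c)>0$, the bad
word $cd^n\preceq ad^n$ has positive weight. If $w\le0$ and $w(c)<0$, the good word
$a^mc\succeq a^md$ has negative weight. Both are impossible, so $w$ takes both signs.
\end{proof}

\begin{property}\label{p:tropical}
In the second case, one of the following holds.
\begin{enumerate}
\item Every irreducible chain over $B$ in which $a$ occurs is good.
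\item There is a weight function $w$ on $B$, taking both signs, such that an irreducible chain $M$
over $B$ is good if $\cycle_w(M)>0$ and bad if $\cycle_w(M)<0$.
\end{enumerate}
\end{property}

The reason is that any positive probability of $a$ outweighs everything else, and that words of
positive weight inherit this feature.

\begin{proof}
If $b$ is good, all colours are good, and all chains are good by Property~\ref{p:flower}(2).
So assume that $b$ is bad. Call a good word $u$ \emph{strong} if $pu+(1-p)\mu$ is good for all
$0<p<1$ and all blocks $\mu$.

The colour $a$ is strong. Indeed, Property~\ref{p:dom} gives $q$ with $b^{[q]}\preceq\mu^{[1-p]}$,
and then
\[
pa+(1-p)\mu\ \sim\ \mu^{[1-p]}a\ \succeq\ b^{[q]}a\ \sim\ qb+(1-q)a,
\]
where the last block is good. More generally, a nonempty word $u$ is strong if $u^k\succeq a$ for
some $k\geq1$. This is because $(pu+(1-p)\mu)^k=p^ku^k+(1-p^k)\mu'$ for some block $\mu'$.

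Let $B'$ be the set of colours that occur in some good word. It contains $a$. Put $w=-\infty$
outside $B'$. We define $w$ on $B'$ so that words of positive weight are strong and words of
negative weight are bad.

Suppose first that every word over $B'$ containing $a$ is good. Put $w(a)=1$, and $w=0$ on the rest
of $B'$. A word of negative weight contains a colour outside $B'$, so it is bad. A word $u$ of
positive weight is a word $xay$ over $B'$. Then $u^3=(xayx)\,a\,(yxay)\succeq a$, so $u$ is strong.

Suppose next that some word over $B'$ containing $a$ is bad. Let $d$ be a least colour of $B'$.
Rotating this word and replacing its other letters by $d$ gives a bad word $ad^n$. Here $n\geq1$
and $d$ is bad, since $a$ is good. In the same way, a good word containing $d$ gives a good word
$a^md$ with $m\ge1$. Take $w$ on $B'$ from Property~\ref{p:words}. Words of negative weight are bad.
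If $w(u)>0$, choose a nonempty word $x$ over $B'$ with $w(xa)<0$, and $k\geq1$ with $w(xu^k)>0$.
Property~\ref{p:order}(1) gives $a\preceq u^k$, so $u$ is strong.

Let $M$ be an irreducible chain over $B$. Suppose that it has a simple cycle whose label $u$ has
positive weight. The first-return block at a vertex of this cycle is $u$ or has the form
$pu+(1-p)\mu$ with $0<p<1$. So $M$ is good. Suppose instead that all simple cycles have negative
weight. Every path decomposes into simple cycles and a simple path, so for $k$ large all paths of
length $k$ have negative weight. The block emitted in $k$ steps from any vertex is then a mixture
of bad words, and $M$ is bad by Property~\ref{p:flower}(2).

If $w$ takes both signs, we have proved (2). Otherwise $w$ is the indicator function of $a$, and we
have proved (1).
\end{proof}

We can now put the pieces together.

\begin{theorem}[Payoffs]\label{thm:pay}
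Let $f$ be a bounded Borel payoff over a finite set of colours that is memoryless determined on
finite stochastic arenas with coloured transitions. There are $P_c\in[0,1]$ and $r_c\in\R$ with the
following properties, where $c$ is called neutral if $P_c=0$.
\begin{enumerate}
\item In each irreducible chain $M$ over the neutral colours, $f$ is almost surely a constant
$\val(M)$. In every chain, the expectation of $f$ is that of the following experiment. At each
occurrence of a colour $c$, stop with probability $P_c$ and pay $r_c$. If the play never stops, pay
$\val(M)$, where $M$ is the recurrent class reached.
\item For every $\theta\in\R$ there is a description on the neutral colours, with
$\Cw=\Cl=\emptyset$, such that $\val(M)>\theta$ whenever Eve wins $M$, and $\val(M)\le\theta$
whenever Adam wins $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Property~\ref{p:stop}, the expectation of $f$ is unchanged if we run the experiment for $n$
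steps and pay $f(X_v)$ to a surviving play that is at $v$. Let $n$ tend to infinity. A play that
enters a recurrent class containing a colour that is not neutral stops almost surely. In any other
recurrent class $M$ we have $f(X_v)=\val(M)$. Bounded convergence concludes.

(2) Start with the set $B$ of all neutral colours. If Property~\ref{p:chains} or
Property~\ref{p:tropical}(2) applies, put $\Cn=B$ and stop. The specified player is Eve, or Adam if
good and bad were exchanged. Otherwise, Property~\ref{p:tropical}(1) gives a colour whose presence
fixes the status of an irreducible chain over $B$. Give it a priority larger than those used so far,
even if this status is $\val>\theta$ and odd otherwise. Remove it from $B$, and repeat unless $B$ is
empty.
\end{proof}

For an objective, we have $P_c,r_c,\val(M)\in\{0,1\}$. Put each colour with $P_c=1$ in $\Cw$ if
$r_c=1$, and in $\Cl$ if $r_c=0$. By Property~\ref{p:stop}, the conditional probability of the
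objective, given a history that ends with the first such colour $c$, is $r_c$.
Taking $\theta=1/2$, we obtain our main result.

\begin{theorem}[Objectives]\label{thm:obj}
Every Borel objective over a finite set of colours that is memoryless determined on finite
stochastic arenas with coloured transitions matches a description.
\end{theorem}

\section{Realizing every description}\label{sec:conv}

In this section we prove the converse of Theorem~\ref{thm:obj}. The difficulty is the growth rate.
It depends on rare behaviours, whereas an objective must be decided on a single typical play.
The solution is that a typical play contains every rare behaviour, with the right frequency.

\head{A sufficient condition.}
A prefix-independent objective $\Phi$ has probability $0$ or $1$ in an irreducible chain, by the
argument of Property~\ref{p:stop}. We call the chain \emph{losing} or \emph{winning} accordingly.
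We say that $\Phi$ is \emph{balanced} if, in every strongly connected arena whose classes are all
winning (resp.\ all losing), it has probability $1$ (resp.\ $0$) under all strategies.

The same conclusion then holds in any arena for almost all plays that eventually use only the
actions of such an end component. To see this, condition on a history, and change the strategies
so that they never leave the component afterwards.

\begin{property}\label{p:balanced}
Balanced objectives are memoryless determined.
\end{property}

\begin{proof}
Suppose first that only Eve has choices. Let $R_1,\dots,R_m$ be the winning classes and $T$ the set
of their vertices. By Theorem~\ref{thm:mdp}(2), almost every play that avoids $T$ ends in an end
component without winning classes, and so it is lost. At $v\in T$, let Eve play the action of the
first $R_i$ that contains $v$. The index $i$ never increases along a play, so it stabilizes, and Eve
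wins almost surely from $T$. Outside $T$, she maximizes the probability of reaching $T$. This
memoryless strategy is optimal from all vertices. The case where only Adam has choices is symmetric.

For two players we recall the argument of Gimbert and Zielonka~\cite{GZ16}, by induction on the
number of actions. We may assume that both players have a choice. Split the actions at a vertex $v$
of Eve into nonempty sets $A_1,A_2$. This gives two smaller arenas $G_1,G_2$, with optimal
memoryless strategies $\sigma_i,\tau_i$. Fix Adam's strategy to $\tau_i$ in $G_i$, and glue the two
arenas at $v$. In the resulting arena Eve has a memoryless strategy that is optimal from all
vertices, say one that uses $A_1$. From the first copy it never enters the second. So from the
first copy no strategy of Eve gets more than the value in $G_1$.

In the original arena, let Adam play $\tau_i$ when the last action used at $v$ is in $A_i$, and
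$\tau_1$ before any such action. By the above, he holds Eve to the value in $G_1$ from every vertex.
Since $\sigma_1$ guarantees this value, the game has a value and $\sigma_1$ is optimal.
The same argument applies to Adam.
\end{proof}

\head{Objectives for the growth rate.}
Let $w$ be a weight function. For an infinite word $x=c_0c_1\cdots$, define
\[
A_k(x)=\limsup_{N\to\infty}\frac1N\sum_{i<N}e^{w(c_i\cdots c_{i+k-1})},
\qquad
\Phi_w=\Big\{x:\limsup_{k\to\infty}A_k(x)^{1/k}>1\Big\}.
\]
The set $\Phi_w$ is Borel and prefix-independent.

\begin{property}\label{p:growth}
Let $G$ be a strongly connected arena. If $\growth_w(R)\le0$ for all its classes $R$, then $\Phi_w$
has probability $0$ under all strategies. If $\growth_w(R)>0$ for all its classes $R$, then $\Phi_w$
has probability $1$ under all strategies.
\end{property}

An irreducible chain is its own only class. So the property shows that $M$ is winning for $\Phi_w$
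exactly when $\growth_w(M)>0$, and that $\Phi_w$ is balanced.

\begin{proof}
We may let one player make all the choices. For an action $\alpha$ and a vector $H$, put
\[
Q_\alpha H=\sum_{c,v'}\alpha(c,v')\,e^{w(c)}H(v').
\]
For a memoryless strategy $\sigma$, let $Q_\sigma$ be the matrix with rows $Q_{\sigma(v)}$.

\smallskip\noindent\emph{First claim.}
Every $Q_\sigma$ has spectral radius at most $1$. Indeed, this radius is that of the submatrix on
some strongly connected component $S$ of the chain defined by $\sigma$. Change $\sigma$ outside $S$
so that $S$ is reachable from all vertices. Then $S$ lies in a class, and the submatrix is a
principal submatrix of the matrix of that class.

Fix $r>1$ and put $H_\sigma=\sum_{k\geq0}(Q_\sigma/r)^k\one\ge\one$. Choose $\sigma$ so that
$H=H_\sigma$ has the largest sum of coordinates. Suppose that $1+Q_\alpha H/r>H(v)$ for an action
$\alpha$ at $v$, and let $\sigma'$ be obtained by switching to $\alpha$. Then
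$(I-Q_{\sigma'}/r)H\le\one$, strictly at $v$. The inverse of $I-Q_{\sigma'}/r$ is entrywise at least
$I$, so $H\le H_{\sigma'}$, strictly at $v$. This contradicts the choice of $\sigma$.
Hence $Q_\alpha H\le rH(v)$ for all actions $\alpha$ at all vertices $v$.

It follows that, under any strategy, the conditional expectation of $e^{w(c_i\cdots c_{i+k-1})}$
given the first $i$ steps is at most $r^k\max H$. Apply the law of large numbers for bounded
martingale differences to each residue class of $i$ modulo $k$. We get $A_k\le r^k\max H$ almost
surely, for every $k$. Letting $r$ decrease to $1$ along a sequence proves the claim.

\smallskip\noindent\emph{Second claim.}
Choose $r>1$ smaller than the spectral radii of all classes. Given a play, choose a sequence of
times along which the frequency of every finite path converges, and denote the limit by $F$.
Here paths record vertices, actions and colours, and may end with a vertex or with an action.
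By the same law of large numbers, for almost every play, every such limit satisfies
\begin{equation}\label{eq:freq}
F(\pi)=\sum_\alpha F(\pi\alpha),\qquad F(\pi\,\alpha\,c\,v')=\alpha(c,v')\,F(\pi\alpha)
\end{equation}
for all paths $\pi$ ending with a vertex. Fix such a play and such a limit. The frequency of a path
is at most that of any of its subpaths. So the vertices and actions of positive frequency form a
subarena $G'$. Playing $\alpha$ after $\pi$ with probability $F(\pi\alpha)/F(\pi)$ is a randomized
strategy in $G'$. From $v$, it produces a path $\pi$ starting at $v$ with probability $F(\pi)/F(v)$.
Let $E_k(v)$ be the expectation of $e^{w(c_0\cdots c_{k-1})}$ under this strategy from $v$.
Our play satisfies $A_k\ge F(v)E_k(v)$.

On $G'$, define $J_0=0$ and $J_{n+1}(v)=1+\min_\alpha Q_\alpha J_n/r$. By induction, $J_n(v)$ is a
lower bound on $\sum_{k<n}r^{-k}\,\Exp_v[e^{w(c_0\cdots c_{k-1})}]$ for every randomized strategy in
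$G'$. The vectors $J_n$ increase. If their limit $J$ were finite, some memoryless $\sigma$ in $G'$
would satisfy $J=\one+Q_\sigma J/r$. Then $Q_\sigma$ would have spectral radius at most $r$. This is
impossible, because a recurrent class of $\sigma$ is a class of $G$. Hence
$\sum_kr^{-k}E_k(v)=\infty$ for some vertex $v$ of $G'$, and $\limsup_kA_k^{1/k}\ge r>1$.
\end{proof}

\begin{theorem}[Realization]\label{thm:conv}
Every description is matched by a Borel objective that is memoryless determined on finite
stochastic arenas.
\end{theorem}

\begin{proof}
If $\Cn\neq\emptyset$, we first build a balanced objective over $\Cn$. Balanced objectives are
closed under complement, so we may assume that the specified player is Eve.

For $\growth$, take $\Phi_w$.

For $\cycle$, take $\bigcup_{n\ge1}\Phi_{nw}$. If $\cycle_w(M)>0$, then $\growth_{nw}(M)$ tends to
infinity with $n$. Otherwise the weights of paths are bounded above, and $\growth_{nw}(M)\le0$ for
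all $n$. An arena has finitely many classes, so the union is balanced by Property~\ref{p:growth}.

For $\mean$, take the words whose average weight has a positive upper limit. By~\eqref{eq:freq},
almost surely every limit of the action frequencies is stationary. So this objective is balanced by
Theorem~\ref{thm:mdp}(3).

We now add the priorities, from the largest to the least. Let $\Psi$ be balanced over a possibly
empty set $B$, and let $c\notin B$. Let $\Psi'$ consist of the words over $B\cup\{c\}$ that contain
$c$ infinitely often or have a suffix in $\Psi$. Consider a strongly connected arena. If $c$ occurs
in it, then $c$ occurs in one of its classes. So if all classes are losing for $\Psi'$, the arena is
over $B$, and $\Psi'$ has probability $0$. Suppose that all classes are winning. Almost every play
either sees $c$ infinitely often, or ends in an end component over $B$ whose classes are winning for
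$\Psi$. So $\Psi'$ has probability $1$. Thus $\Psi'$ is balanced. This adds a colour of even priority,
and complementing before and after adds a colour of odd priority.

In the same way, add the colours of $\Cw$ as even and those of $\Cl$ as odd. Let $\Psi$ be the
resulting balanced objective over $C$. Let $\Phi$ be decided by the first colour of $\Cw\cup\Cl$,
and by $\Psi$ if there is none. Then $\Phi$ matches the description. Given an arena, redirect each
transition with a colour $c\in\Cw\cup\Cl$ to an absorbing vertex that emits $c$ forever. The game for
$\Phi$ becomes a game for $\Psi$, and Property~\ref{p:balanced} concludes.
\end{proof}

\section{Memoryless objectives and simple stochastic games}

We first compare our results with earlier work. We then discuss ties, and return to stopping gadgets.

The closest result is due to Kozachinskiy~\cite{Koz23}: continuous payoffs that are memoryless in
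Markov decision processes are multi-discounted. It corresponds to the first part of
Theorem~\ref{thm:pay}. The second part, on long-run behaviour, has no counterpart for continuous
payoffs. Chatterjee, Doyen and Singh~\cite{CDS11} studied the classification problem within the
family of weighted averages. Colcombet and Niwi\'nski~\cite{CN06} showed that on possibly infinite
deterministic arenas with coloured edges, only parity objectives are both prefix-independent and
memoryless determined.

The three criteria are not new as functions of a chain. The growth rate is the criterion of
risk-sensitive control~\cite{HM72,Rot84} and of entropy games~\cite{ACD16}, and the proof of
Property~\ref{p:growth} uses the usual dynamic programming arguments of that theory. Our contribution
there is to express its sign by a set of plays. Extremal cycles arise in the study of window
mean-payoff objectives~\cite{BGR19}. The division into linear, exponential and extremal cases also
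appears for preordered semirings~\cite{Fri21} and for monotone additive statistics~\cite{MPST24}, and
exponential utilities are singled out in finite-horizon dynamic programming~\cite{MGV23}. These works
start from an algebraic structure or from numerical rewards. Here both the order and the weights have
to be derived from memoryless determinacy.

\subsection{Ties}

A description does not always determine the objective. Positive and nonnegative mean-payoff have the
same description, and conditions on partial sums break ties in further ways~\cite{BBE10}. On
deterministic arenas, even noncommutative ordered groups give memoryless determined
objectives~\cite{Koz24}. We have not classified the possible ways of breaking ties.
However, for most weights there are few of them.

\begin{theorem}\label{thm:ties}
Consider a description with $\Cn\neq\emptyset$.
\begin{enumerate}
\item Suppose that the weights are finite. For $\mean$ and $\cycle$, suppose that they are linearly
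independent over $\Q$. For $\growth$, suppose that the numbers $e^{w(c)}$ are algebraically
independent. Then no chain with rational probabilities is a tie. All memoryless determined objectives
matching the description have the same values in every arena with rational probabilities.
\item Suppose that no nonempty word has weight $0$. Then for every strongly connected graph of
transitions over $\Cn$, the transition probabilities that give a tie form a null set.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For a rational chain, $\mean_w$ and $\cycle_w$ are nontrivial rational combinations of the
weights. A tie for $\growth$ requires $\det(I-Q)=0$. This determinant is a polynomial in the
$e^{w(c)}$ with rational coefficients and constant term $1$, so it is not zero. The value of a vertex
is a maximum of minima over memoryless strategies, so it is determined by the chains.

(2) There are no ties for $\cycle$. For the other criteria, fix a simple cycle $\gamma$. The closure
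of the set of transition probabilities contains a deterministic chain that follows $\gamma$ and leads
all other vertices to $\gamma$. At this point the polynomial $\det(I-Q)$ equals
$1-e^{w(\gamma)}\ne0$. The point has a single recurrent class, so the rational function $\mean_w$
tends there to $w(\gamma)/|\gamma|\ne0$. In both cases the ties lie in a proper algebraic subset.
\end{proof}

\subsection{Beyond stopping gadgets}

A \emph{stopping gadget} assigns to each colour $c$ two probabilities $p^+_c,p^-_c$ with
$0<p_c^++p_c^-\le1$. At each occurrence of $c$, the play stops and is won with probability $p_c^+$,
and it stops and is lost with probability $p_c^-$. The reduction of~\cite{CF11} has this form.
The next result shows that this form does not suffice for all memoryless determined objectives, even
if the probabilities and the threshold may depend on the arena.

\begin{theorem}\label{thm:gadget}
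There are a memoryless determined objective over two colours and a chain with four vertices, all of
value $0$ or $1$, with the following property. For no stopping gadget and threshold $q$ is the
probability of winning in the gadget at least $q$ exactly from the vertices of value $1$.
\end{theorem}

\begin{proof}
Take $\Phi_w$ with $e^{w(a)}=3$ and $e^{w(b)}=1/3$. Take the disjoint union of three irreducible
chains that repeat, respectively, the blocks
\[
a,\qquad \tfrac19\,aa+\tfrac89\,b,\qquad \tfrac15\,a+\tfrac45\,b .
\]
The expectations of $e^{w}$ over these blocks are $3$, $35/27$ and $13/15$. So the first two chains
are winning and the third is losing, although the last two have the same colour frequencies.

Given a gadget and $q$, put $\lambda_c=1-p_c^+-p_c^-$ and $g_c=p_c^+-q(1-\lambda_c)$. At the start of
a block, the probability of winning minus $q$ has the sign of, respectively,
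\[
g_a,\qquad(1+\lambda_a)\,g_a+8g_b,\qquad g_a+4g_b .
\]
Since $\lambda_a\le1$, the third number is nonnegative whenever the first two are.
\end{proof}

\end{document}
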